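\documentclass[leqno,11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pf}[1]{[\![#1]\!]}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pt}[1]{\mathsf{#1}}

\begin{document}

\title{The Logic of Access to Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lewitzka's approach to intuitionistic knowledge, an agent knows $\varphi$ if she has \textit{access to a proof} of $\varphi$. We determine the logic of this proof interpretation under the following reading: proofs form a partial combinatory algebra, accesses obey Lewitzka's postulates, common accesses can be combined, and $\bot$ may have hypothetical proofs, from which everything follows. His system $L5^{AC}_N$ for $N$ agents is then sound, and it is complete if and only if $N=1$. For $N\ge 2$, no set of axiom schemes in a bounded number of variables completes it. The language lacks a way of saying that agents have access to \textit{the same} proof. With operators for such \textit{shared access}, we obtain a sound and strongly complete calculus. Validity is decidable, and every invalid formula is refuted in a universe where proofs are natural numbers and application is partial recursive.
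\end{abstract}

\section{Introduction}

A logic of intuitionistic knowledge is usually justified by adding a clause for the knowledge operator to the Brouwer-Heyting-Kolmogorov (BHK) interpretation \cite{artpro, lewapal, lew}. One then checks that each axiom has a proof in the sense of that clause. We study the converse question for the access-based clause of \cite{lew}: is every principle that has a proof derivable? We first recall that clause, then turn it into a mathematical semantics, and finally describe the logic that results.

\subsection{Access-based knowledge: Lewitzka 2020}

Let $I=\{1,\dots,N\}$, $N\ge 1$, be the set of agents. A group is a non-empty subset $G\subseteq I$. The set $Fm$ of formulas is built from variables $p,q,r,\dots$ and $\bot$ by $\wedge,\vee,\rightarrow$, the operator $\square$ (`has an actual proof'), the knowledge operators $K_i$ and the common knowledge operators $C_G$. As usual, $\neg\varphi:=\varphi\rightarrow\bot$. The logic $L5$, whose language has no epistemic operators, is given by all instances of theorems of intuitionistic propositional logic $\mathit{IPC}$, the schemes
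\begin{center}
\begin{tabular}{ll}
(i) $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$ & (ii) $\square\varphi\rightarrow\varphi$\\
(iii) $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$ & (iv) $\square\varphi\rightarrow\square\square\varphi$\\
(v) $\neg\square\varphi\rightarrow\square\neg\square\varphi$ & (TND) $\varphi\vee\neg\varphi$,
\end{tabular}
\end{center}
Modus Ponens, and the rule (AN), which yields $\square\varphi$ for every axiom $\varphi$ other than (TND). The logic $L5^{AC}_N$ adds, for $O\in\{K_i,C_G\}$, the axioms $O(\varphi\rightarrow\psi)\rightarrow(O\varphi\rightarrow O\psi)$ and $O(\varphi\vee\psi)\rightarrow(O\varphi\vee O\psi)$, and, for $i\in G$ and $G'\subseteq G$,
\begin{center}
\begin{tabular}{lll}
$K_i\varphi\rightarrow\varphi$, & $\square\varphi\rightarrow\square C_G\varphi$, & $C_G\varphi\rightarrow K_i\varphi$,\\
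$C_G\varphi\rightarrow C_GK_i\varphi$, & $C_G\varphi\rightarrow C_{G'}\varphi$, & $C_G\varphi\rightarrow C_GC_G\varphi$.
\end{tabular}
\end{center}

The intended meaning involves a universe of possible proofs, some of which are actual. A proof of $K_i\varphi$ is a pair consisting of a proof $t$ of $\varphi$ and an access of $i$ to $t$. The actual proofs are those reached by a trivial access $s_0$. Accesses to $t$ and $u$ combine into an access to the result of applying $t$ to $u$ (principle (C1)). An access to a proof of $K_j\varphi$ yields an access to the underlying proof of $\varphi$ (principle (C2)). Common knowledge is witnessed by a single, self-referential access that the whole group has.

It is stated in \cite[Section 1.2]{lew} that, in these systems, $\square(\varphi\leftrightarrow\psi)$ is a theorem exactly when $\varphi\leftrightarrow\psi$ is valid under the extended BHK interpretation. For $L5$, a semi-formal argument is given in \cite{lewapal}. The formal completeness theorems of \cite{lewapal, lew}, however, concern Heyting algebras and Kripke frames, which contain neither proofs nor accesses.

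\subsection{Formal proof interpretations: L\"auchli 1970, Longley 1995}

Completeness theorems for precise versions of the BHK interpretation are due to L\"auchli \cite{lau} and Artemov \cite{art}. Protopopescu \cite{pro} extends the latter approach to verification-based knowledge. For intuitionistic common knowledge, completeness is known with respect to relational semantics \cite{jagmar, zen}. These results do not cover the access clauses.

We use the framework of relative realizability (cf. \cite{abs, oos}), which already distinguishes possible from actual constructions. In this framework, (C1) is essentially Longley's definition of an applicative morphism \cite{lon}, without the requirement of totality. Recall that a \textit{partial combinatory algebra} is a set $P$ with a partial application $(t,u)\mapsto tu$ and elements $\mathbf k,\mathbf s$ such that $\mathbf ktu=t$, $\mathbf stu$ is defined, and $\mathbf stuv\simeq tv(uv)$. From $\mathbf k$ and $\mathbf s$ one obtains $\lambda$-abstraction, a total pairing $\pair{t,u}$ with projections, and tags $\mathbf 0,\mathbf 1$ with definition by cases \cite{oos}.

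\begin{definition}\label{universe}
A universe of proofs consists of a partial combinatory algebra $P$, a set $A\subseteq P$ of actual proofs which contains $\mathbf k,\mathbf s$ and is closed under application, an element $s_0\in A$, an operation $s+s':=ass'$ with $a\in A$ fixed, and relations $R_i\subseteq P\times P$ for $i\in I$. We read $s\,R_i\,t$ as `$s$ is an access of $i$ to $t$'. We write $s\,R_G\,t$ if $s\,R_i\,t$ for all $i\in G$ and $s$ is self-referential in $G$, that is, $s\,R_i\,u$ implies $s\,R_j\pair{s,u}$ for all $i,j\in G$ and $u\in P$. We require:\\
(U1) $s_0\,R_i\,t$ iff $t\in A$. Moreover, $s_0+s=s=s+s_0$ for every access $s$.\\
(U2) If $s\,R_i\,t$, $s'R_i\,u$ and $tu$ is defined, then $(s+s')\,R_i\,tu$.\\
(U3) The same holds with $R_G$ in place of $R_i$.
\end{definition}

The relation $R_G$ is the common access of \cite{lew}, and (U1) and (U2) are postulated there. They imply (C2): the second projection is actual, so $s\,R_i\pair{s',u}$ gives $s\,R_i\,u$. Condition (U3) is our addition. It justifies the distribution axiom for $C_G$.

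Given a set $B\subseteq P$ and sets $\pf p\subseteq P$, the set $\pf\varphi$ of proofs of $\varphi$ is defined by:
\begin{align*}
\pf\bot&=B,\\
\pf{\varphi\wedge\psi}&=\{\pair{t,u}\mid t\in\pf\varphi,\ u\in\pf\psi\},\\
\pf{\varphi\vee\psi}&=\{\pair{\mathbf 0,t}\mid t\in\pf\varphi\}\cup\{\pair{\mathbf 1,t}\mid t\in\pf\psi\},\\
\pf{\varphi\rightarrow\psi}&=\{t\mid tu\text{ is defined and in }\pf\psi\text{ for all }u\in\pf\varphi\},\\
\pf{\square\varphi}&=(\pf\varphi\cap A)\cup B,\\
\pf{K_i\varphi}&=\{\pair{s,t}\mid s\,R_i\,t,\ t\in\pf\varphi\},\\
\pf{C_G\varphi}&=\{\pair{s,t}\mid s\,R_G\,t,\ t\in\pf\varphi\}.
\end{align*}
We say that $\varphi$ is \textit{proved} if $\pf\varphi\cap A\neq\varnothing$. As in \cite{lew}, a designated set of proofs determines the classical facts.

\begin{definition}\label{interpretation}
A BHK interpretation consists of a universe of proofs, sets $B$ and $\pf p$ as above, and a set $T$ with $A\subseteq T\subseteq P\smallsetminus B$, such that:\\
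(I1) The formula $\bot\rightarrow C_I\bot$ and all formulas $\bot\rightarrow p$ are proved.\\
(I2) $T$ is closed under application and contains a proof of $\varphi$ or of $\neg\varphi$, for each formula $\varphi$ of the language in use.\\
A formula is true if it has a proof in $T$, and valid if it is true in every interpretation. An interpretation is strict if $B=\varnothing$. It is recursive if $P\subseteq\mathbb N$, application is partial recursive, and $P$, $A$, $B$, $T$, each $R_i$ and each $\pf p$ are decidable.
\end{definition}

Thus $\square\varphi$ is valid iff $\varphi$ has an actual proof in every interpretation. That proof may depend on the interpretation.

No actual or factual proof proves $\bot$. Hypothetical proofs of $\bot$, familiar from \cite{lau, vel}, must be admitted if even $L5$ is to be complete. Indeed, $L5$ allows both $p$ and $\neg p$ to have possible proofs, and applying one to the other gives a proof of $\bot$. Condition (I1) secures \textit{ex falso}. Our negative results also hold if only strict interpretations are admitted.

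\subsection{Shared access}

Consider the formula
\begin{equation}\label{theta}
\theta:=\big(K_1K_2(p\rightarrow r_1\vee r_2)\wedge K_2K_1p\big)\rightarrow(K_1r_1\vee K_2r_2).
\end{equation}
A proof of the first conjunct contains a proof $t$ of $p\rightarrow r_1\vee r_2$ to which agent 2 has access. By (C2), agent 1 has access to $t$ too. In the same way, both agents have access to one proof $u$ of $p$. By (C1), both have access to $tu$. This proof selects a disjunct, and both agents know \textit{that} disjunct. So $\theta$ has an actual proof.

Yet $\theta$ is not a theorem of $L5^{AC}_N$ (Example \ref{six}). That system shows that each agent knows some disjunct, but it cannot record that the two agents hold the same proof. We therefore introduce an operator $K_{1\sqcap 2}$, read `some proof of \dots\ is accessible to both 1 and 2', together with its iterations. This leads to the calculus $L5^{AS}_N$ of Section \ref{calculus} and to our main result.

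\begin{theorem}\label{main}
With respect to the BHK interpretations of Definition \ref{interpretation}:\\
(a) $L5^{AS}_N$ is sound and strongly complete for every $N$. So are $L5$ and $L5^{AC}_1$.\\
(b) For $N\ge2$, $L5^{AC}_N$ is sound but incomplete. It remains incomplete after adding any set of valid schemes in a bounded number of variables.\\
(c) Validity is decidable, and every invalid formula is false in a recursive interpretation.
\end{theorem}

Parts (a), (b) and (c) are proved in Sections \ref{sc}, \ref{original} and \ref{finite}, respectively.

\section{The logic of shared access $L5^{AS}_N$}\label{calculus}

The \textit{letters} are the agents $i\in I$ and the symbols $c_G$, one for each group. \textit{Access terms} $\alpha,\beta,\dots$ are built from the letters and a constant $\varepsilon$ by a product $\alpha\cdot\beta$, also written $\alpha\beta$, and a meet $\alpha\sqcap\beta$. The language $Fm^+$ has an operator $K_\alpha$ for every term. We identify $C_G$ with $K_{c_G}$, so that $Fm\subseteq Fm^+$.

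For relations $R,S$ on a universe of proofs, define relations whose accesses are pairs:
\begin{align*}
\pair{s,s'}\,(R\cdot S)\,t\ &:\Leftrightarrow\ s'S\,t\text{ and }s\,R\pair{s',t},\\
\pair{s,s'}\,(R\sqcap S)\,t\ &:\Leftrightarrow\ s\,R\,t\text{ and }s'S\,t.
\end{align*}
With $R_\varepsilon:=P\times P$ and $R_{c_G}:=R_G$, this assigns a relation $R_\alpha$ to every term. We put
\[
\pf{K_\alpha\varphi}:=\{\pair{s,t}\mid s\,R_\alpha\,t,\ t\in\pf\varphi\}.
\]
The new operators thus need no additional semantic data.

\begin{definition}\label{monoid}
An access monoid is a monoid $M$ with unit $\varepsilon$, a meet-semilattice operation $\sqcap$ with ordering $\le$, and an element for each letter, such that:\\
(M1) $\varepsilon$ is the greatest element, and the product is monotonic in both arguments.\\
(M2) $\alpha(\beta\sqcap\gamma)=\alpha\beta\sqcap\alpha\gamma$.\\
(M3) $c_Gc_G=c_G$, $c_G\le i$ for $i\in G$, and $c_G\le c_{G'}$ for $G'\subseteq G$.\\
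For terms, we write $\alpha\sqsubseteq\beta$ if $\alpha\le\beta$ holds in every access monoid.
\end{definition}

These conditions amount to finitely many equations, so $\sqsubseteq$ is given by equational logic. It is in fact decidable (Corollary \ref{decidable}). The terms modulo these equations form the initial access monoid $F$. By (M1), $\alpha\beta\sqsubseteq\alpha\sqcap\beta$. Induction on $\alpha$ then shows that $c_I\sqsubseteq\alpha$, and that $\alpha\sqsubseteq a$ for each letter $a$ occurring in $\alpha$.

The logic $L5^{AS}_N$ is $L5$ over $Fm^+$ with the following further axioms, to which (AN) also applies:\\

\noindent (S1) $K_\alpha(\varphi\rightarrow\psi)\rightarrow(K_\alpha\varphi\rightarrow K_\alpha\psi)$\\
(S2) $K_\alpha(\varphi\vee\psi)\rightarrow(K_\alpha\varphi\vee K_\alpha\psi)$\\
(S3) $\square\varphi\rightarrow\square K_\alpha\varphi$\\
(S4) $K_\varepsilon\varphi\leftrightarrow\varphi$\\
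(S5) $K_{\alpha\beta}\varphi\leftrightarrow K_\alpha K_\beta\varphi$\\
(S6) $K_\alpha\varphi\rightarrow K_\beta\varphi$, whenever $\alpha\sqsubseteq\beta$.\\

For $N\ge2$ and $n\ge2$, let $\theta_n\in Fm$ be the implication with premise and conclusion
\[
K_1K_2\Big(p\rightarrow\bigvee_{j=1}^nq_j\Big)\wedge K_2K_1p
\quad\text{and}\quad
\bigvee_{j=1}^n\Big(K_1K_2(q_j\rightarrow r_1\vee r_2)\rightarrow K_1r_1\vee K_2r_2\Big).
\]

\begin{lemma}\label{derivations}
$L5^{AS}_N$ contains $L5^{AC}_N$. For $N\ge2$, it derives $\square\theta$ and all $\square\theta_n$.
\end{lemma}

\begin{proof}
If $\varphi$ is derivable without (TND), then so is $\square\varphi$, by induction on the derivation using (AN), (iii) and (iv). So it suffices to derive the epistemic axioms of $L5^{AC}_N$, $\theta$ and $\theta_n$ without (TND). Those axioms are instances of (S1)--(S3), or follow by (S4)--(S6) from $i\sqsubseteq\varepsilon$ and $c_G\sqsubseteq i,\ c_Gi,\ c_{G'},\ c_Gc_G$.

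Put $\sigma=1\sqcap2$. Then $1\cdot2\sqsubseteq\sigma$ and $2\cdot1\sqsubseteq\sigma$. Hence the premise of $\theta$ gives $K_\sigma(r_1\vee r_2)$, then $K_\sigma r_1\vee K_\sigma r_2$, and then $K_1r_1\vee K_2r_2$. Likewise, the premise of $\theta_n$ gives $\bigvee_jK_\sigma q_j$. From $K_\sigma q_j$ and $K_1K_2(q_j\rightarrow r_1\vee r_2)$ we again obtain $K_\sigma(r_1\vee r_2)$.
\end{proof}

\section{Relational semantics}

Kripke models serve as an intermediate step between derivations and proofs. Knowledge is interpreted by monotonic maps that lead downwards, as in Hirai's logic \cite{hir}, where the maps are also idempotent.

\begin{definition}\label{model}
Let $M$ be an access monoid. An $M$-model consists of a poset $X$ with a least element $o$ and a designated maximal element $x^*$, a right action $(x,\alpha)\mapsto x\alpha$ of the monoid $M$ which is monotonic in both arguments, and an upward closed set for each variable. Forcing is defined by the intuitionistic clauses together with
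\[
x\Vdash\square\varphi\ :\Leftrightarrow\ o\Vdash\varphi,\qquad\qquad x\Vdash K_\alpha\varphi\ :\Leftrightarrow\ x\alpha\Vdash\varphi.
\]
Here a term acts through its value in $M$. A formula is true if it is forced at $x^*$. The model is finite if both $M$ and $X$ are finite.
\end{definition}

Forcing is persistent, and $x\alpha\le x\varepsilon=x$. We do not require $X$ to have meets.

\begin{lemma}\label{canonical}
Let $\Psi$ be maximal consistent in $L5^{AS}_N$, in $L5^{AC}_1$ or in $L5$. Then $\Psi$ is true in an $M$-model for some countable $M$.
\end{lemma}

\begin{proof}
Consider $L5^{AS}_N$ first, and put $o=\{\varphi\mid\square\varphi\in\Psi\}$. By (AN) and (i)--(iii), $o$ is a prime theory which contains all axioms other than (TND), and $o\subseteq\Psi$. Here a prime theory is closed under Modus Ponens, omits $\bot$, and contains a disjunct of each of its disjunctions. If $\varphi\in o$, then $\square\varphi\in o$ and $K_\alpha\varphi\in o$, by (iv) and (S3). If $\varphi\notin o$, then $\neg\square\varphi\in o$, by (v).

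Let $X$ be the set of prime theories extending $o$, ordered by inclusion. Put $x^*=\Psi$ and $x\alpha=\{\varphi\mid K_\alpha\varphi\in x\}$. Then $o\subseteq x\alpha\subseteq x$, and $x\alpha\in X$ by (S1) and (S2). By (S4)--(S6), this is a monotonic action of $F$. Let $x$ force the variables it contains. Then $x\Vdash\varphi$ iff $\varphi\in x$, by induction on $\varphi$. The step for $\rightarrow$ is the usual prime extension lemma, and the step for $\square$ follows from the properties of $o$. We call this the \textit{canonical model} of $\Psi$.

For $L5$, use the same construction with the one-element monoid. For $L5^{AC}_1$, write $c$ for $c_{\{1\}}$. The axioms give monotonic maps $x\mapsto x1$ and $x\mapsto xc$ on $X$ with $xcc=xc\subseteq x1\subseteq x$. Both $xc1$ and $x1c$ lie between $xcc$ and $xc$, so they equal $xc$. We thus have a monotonic action of the chain $\varepsilon>1>1^2>\dots>c$, with $c$ absorbing. This is an access monoid, since in a chain (M2) follows from (M1).
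\end{proof}

\section{Soundness and Completeness}\label{sc}

Fix a universe of proofs. We say that something is \textit{constructed from} certain data if it results from applying to them an element of $A$ that does not depend on the data. Call $R\subseteq P\times P$ \textit{admissible} if:\\

\noindent (a) every $t\in A$ has an $R$-access in $A$, and\\
(b) whenever $s\,R\,t$, $s'R\,u$ and $tu$ is defined, an $R$-access to $tu$ is constructed from $s,t,s',u$.\\

Using (a) once and (b) once or twice, we obtain for admissible $R$:\\

\noindent $(*)$ If $v$ is constructed from one or two proofs, then an $R$-access to $v$ is constructed from these proofs and $R$-accesses to them.\\

Write $R\preceq S$ if, whenever $s\,R\,t$, an $S$-access to $t$ is constructed from $s$ and $t$.

\begin{lemma}\label{relations}
Every $R_\alpha$ is admissible, and $\alpha\sqsubseteq\beta$ implies $R_\alpha\preceq R_\beta$.
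\end{lemma}

\begin{proof}
Clearly $R_\varepsilon$ is admissible. So are $R_i$ and $R_G$ by (U1)--(U3), since $s_0$ is self-referential by (U1). Let $R,S,S'$ be admissible. Then $R\sqcap S$ is admissible, and $R\cdot S$ satisfies (a). For (b), let $\pair{s_1,s_1'}$ and $\pair{s_2,s_2'}$ be $(R\cdot S)$-accesses to $t$ and $u$. From $\pair{s_1',t}$ and $\pair{s_2',u}$ we construct a pair $\pair{s',tu}$ with $s'S\,tu$. Then $(*)$, applied to $s_1$ and $s_2$, supplies an $R$-access to this pair.

It remains to show that the admissible relations, modulo mutual $\preceq$, form an access monoid. Clearly $\sqcap$ is a meet, $R_\varepsilon$ is greatest and is a left unit, and the product is monotonic in its left argument. Monotonicity in the right argument follows by applying $(*)$ to the map $\pair{s',t}\mapsto\pair{es't,t}$, where $e$ witnesses $S\preceq S'$. The right unit law follows by applying $(*)$ to $\pair{s',t}\mapsto t$ and to $t\mapsto\pair{s_0,t}$. Associativity follows by applying it to the two conversions between $\pair{s',\pair{s'',t}}$ and $\pair{\pair{s',s''},t}$.

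For (M2), an $(R\cdot S\sqcap R\cdot S')$-access to $t$ provides $s'S\,t$ and $s''S'\,t$, with $R$-accesses to $\pair{s',t}$ and $\pair{s'',t}$. By $(*)$ we obtain an $R$-access to $\pair{\pair{s',s''},t}$. Hence $R\cdot S\sqcap R\cdot S'\preceq R\cdot(S\sqcap S')$, and the converse holds by monotonicity. For (M3), we have $R_G\subseteq R_i$ and $R_G\subseteq R_{G'}$. Finally, $s\,R_G\,t$ implies $s\,R_G\pair{s,t}$ by self-reference, so $R_G\preceq R_G\cdot R_G$.
\end{proof}

\begin{theorem}[Soundness]\label{soundness}
Suppose $\Phi\vdash\varphi$ in $L5^{AS}_N$. If $\Phi$ is true in an interpretation of a language containing $\Phi\cup\{\varphi\}$, then so is $\varphi$.
\end{theorem}

\begin{proof}
We show first that all axioms other than (TND) are proved. For (S1), this is condition (b). For (S2), read the tag and apply $(*)$ to the second projection. (S4) and (S5) need only pairing and projections, and (S6) is Lemma \ref{relations}.

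Every formula $\bot\rightarrow\psi$ is proved, by induction on $\psi$. For variables use (I1), and for $\bot$ and $\square\chi$ use the identity. The connectives are immediate. For $K_\alpha\chi$, pass from $\bot$ to $C_I\bot$ by (I1), to $K_\alpha\bot$ by (S6), and to $K_\alpha\chi$ by $(*)$. The other axioms of $\mathit{IPC}$ have their usual combinatory proofs.

If $\chi$ is proved, then so are $\square\chi$, $\neg\neg\square\chi$ and, by (a), $K_\alpha\chi$. Otherwise $\pf{\square\chi}=B$, so $\neg\square\chi$ and $\square\neg\square\chi$ are proved. An implication is proved whenever its conclusion, or the negation of its premise, is proved. A proved disjunction has a proved disjunct. These observations give (i)--(v) and (S3) by distinction of cases. They also show that the conclusions of (AN) are proved.

The true formulas include the proved ones and are closed under Modus Ponens. By Glivenko's argument, $\neg\neg\chi$ is true for each line $\chi$ of a derivation from $\Phi$. Since $T\cap B=\varnothing$, $\neg\varphi$ is not true. By (I2), $\varphi$ is true.
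\end{proof}

The main step towards completeness is the following.

\begin{theorem}[Realization]\label{realization}
Let $M$ be countable. For every $M$-model there is a BHK interpretation of $Fm^+$ with the same true formulas. It is recursive if the model is finite. It is strict if $x^*$ is the greatest element of $X$ and is fixed by $M$.
\end{theorem}

A possible proof will be a program together with a condition on which it depends. Combining forcing with realizability in this way is a familiar idea \cite{goo, oos2}. Two difficulties are specific to our setting. Conditions must have joins, since proofs can be paired, and adding these joins must not change what the agents know. This is where shared access is needed. Moreover, $R_G$ is defined from the $R_i$, so it cannot be chosen to fit $c_G$.

\begin{proof}
We may assume that $X$ is countable. Indeed, forcing is unchanged on a subset which contains $o$ and $x^*$, is closed under the action, and contains a witness for each failure of an implication at one of its points.

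\medskip\noindent\textit{Step 1: meets.}
A \textit{path} is a sequence $\pi=(x_0,\delta_1,x_1,\dots,\delta_k,x_k)$, $k\ge0$, with $x_0=o$, $x_l\in X$, $\delta_l\in M$ and $x_{l-1}\delta_l\le x_l$. Put $x_\pi=x_k$. If $\pi$ is an initial segment of a path $\rho$, let $\delta_{\pi\rho}$ be the product of the monoid elements of $\rho$ that come after $\pi$, the empty product being $\varepsilon$. Then $x_\pi\delta_{\pi\rho}\le x_\rho$. Let $L$ be the set of pairs $(\pi,\alpha)$ with $\alpha\in M$, partially ordered by
\[
(\pi,\alpha)\le(\rho,\beta)\ :\Leftrightarrow\ \pi\text{ is an initial segment of }\rho\text{ and }\alpha\le\delta_{\pi\rho}\beta .
\]
If $\tau$ is the longest path that is an initial segment of both $\pi$ and $\rho$, then
\[
(\pi,\alpha)\wedge(\rho,\beta)=(\tau,\ \delta_{\tau\pi}\alpha\sqcap\delta_{\tau\rho}\beta).
\]
In fact, $(\sigma,\gamma)$ is a common lower bound iff $\sigma$ is an initial segment of $\tau$ and $\gamma\le\delta_{\sigma\tau}\delta_{\tau\pi}\alpha\sqcap\delta_{\sigma\tau}\delta_{\tau\rho}\beta$. By (M2), we may factor out $\delta_{\sigma\tau}$.

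The action $(\pi,\alpha)\beta:=(\pi,\alpha\beta)$ is monotonic in both arguments. By (M2) again,
\begin{equation}\label{meets}
z(\alpha\sqcap\beta)=z\alpha\wedge z\beta\qquad\text{for all }z\in L.
\end{equation}
The map $h(\pi,\alpha):=x_\pi\alpha$ is monotonic and commutes with the action. If $h(z)\le y$, then $y=h(z')$ for some $z'\ge z$: for $z=(\pi,\alpha)$, extend $\pi$ by $\alpha,y$ to a path $\rho$ and take $z'=(\rho,\varepsilon)$. Since $o$ is a value of $h$, it follows that $h$ is onto.

\medskip\noindent\textit{Step 2: joins.}
By a filter we mean a possibly empty subset of $L$ which is upward closed and closed under binary meets. Order the filters by \textit{reverse} inclusion. The least filter is $0:=L$, and the join $w\vee v$ is the intersection. Let $w\alpha$ be the upward closure of $\{z\alpha\mid z\in w\}$. It is a filter, and this defines an action which is monotonic in both arguments. By \eqref{meets}, a filter includes $w\alpha\cup w\beta$ iff it includes $w(\alpha\sqcap\beta)$. That is,
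\begin{equation}\label{inf}
v\le w\alpha\text{ and }v\le w\beta\quad\Leftrightarrow\quad v\le w(\alpha\sqcap\beta).
\end{equation}
Let $W$ be the countable set generated from $0$, $\varnothing$ and the principal filters by joins and the action. Put
\[
\ell(w)=\{\varphi\mid h(z)\Vdash\varphi\text{ for all }z\in w\}.
\]
We make one exception: if $x^*$ is greatest and is fixed by $M$, then $\ell(\varnothing)$ is the set of formulas forced at $x^*$, instead of $Fm^+$. In either case, $\ell$ is monotonic, $\ell(0)$ is the set of formulas forced at $o$, and:\\

\noindent (L1) $\varphi\wedge\psi\in\ell(w)$ iff both conjuncts are in $\ell(w)$, and $\varphi\vee\psi\in\ell(w)$ iff some disjunct is.\\
(L2) $\varphi\rightarrow\psi\in\ell(w)$ iff for all $v\ge w$ in $W$, $\varphi\in\ell(v)$ implies $\psi\in\ell(v)$.\\
(L3) $\square\varphi\in\ell(w)$ iff $\varphi\in\ell(0)$ or $\bot\in\ell(w)$.\\
(L4) $K_\alpha\varphi\in\ell(w)$ iff $\varphi\in\ell(w\alpha)$.\\

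These are immediate for $w=\varnothing$. For other $w$, two points need an argument. In (L1), if $z,z'\in w$ with $h(z)\nVdash\varphi$ and $h(z')\nVdash\psi$, then $h(z\wedge z')\nVdash\varphi\vee\psi$. In (L2), if $z\in w$ and $h(z)\nVdash\varphi\rightarrow\psi$, then Step 1 gives $z'\ge z$ such that $h(z')$ forces $\varphi$ but not $\psi$. Take for $v$ the principal filter of $z'$.

\medskip\noindent\textit{Step 3: common accesses.}
We now give each piece of information a time of arrival. An agent receives information with a delay, unless it is public in a group to which she belongs and which meets at that moment. This follows the ideas that common knowledge rests on a shared situation \cite{bar} and requires simultaneity \cite{halmos}.

Fix a periodic sequence $G_0,G_1,\dots$ in which every group occurs. A \textit{condition} is a monotonic, eventually constant function $f\colon\mathbb N\rightarrow W$. Its final value is $\lim f$, and we put $f(-1)=0$. Under the pointwise ordering, the conditions form a countable join-semilattice with least element $0$. Define
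\[
(d_if)(n)=
\begin{cases}
f(n-1)\,i\ \vee\ f(n)\,c_{G_n}, &\text{if }i\in G_n,\\
f(n-1)\,i, &\text{otherwise.}
\end{cases}
\]
We have $f(n-1)\,i\le(d_if)(n)\le f(n)\,i$. Hence $d_if$ is a condition, $d_if\le f$ and $\lim d_if=(\lim f)\,i$. Also, $d_i$ is monotonic. Call $f$ \textit{$G$-public} if $d_if=f$ for all $i\in G$. Joins of $G$-public conditions are $G$-public, by monotonicity. Let $[w]_n$ be the condition with value $0$ before $n$ and value $w$ from $n$ on. We claim:\\

\noindent (P1) If $f$ is $G$-public, then $(\lim f)\,c_G=\lim f$.\\
(P2) If $G_n=G$, then $[wc_G]_n$ is $G$-public.\\

For (P1), we show $f(n)c_G=f(n)$ by induction, starting at $n=-1$. If some $i\in G$ is not in $G_n$, then $f(n)=f(n-1)\,i\le f(n-1)$, so $f(n)=f(n-1)$. Otherwise $G\subseteq G_n$, so $c_{G_n}\le c_G$ and
\[
f(n)\le f(n-1)\vee f(n)c_G=f(n-1)c_G\vee f(n)c_G=f(n)c_G.
\]
For (P2), use $c_Gc_G=c_G$ at time $n$. At later times use $c_Gi=c_G$ for $i\in G$, which holds because $c_G=c_Gc_G\le c_Gi\le c_G$.

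\medskip\noindent\textit{Step 4: the universe.}
Code the elements of $W$ by numbers, and conditions by finite lists. Choose an oracle $Z$ which computes $W$, its ordering and joins, each map $w\mapsto w\alpha$, and each set $\{w\mid\varphi\in\ell(w)\}$. In Steps 4 and 5, `computable' means partial recursive in $Z$.

Let $P$ be the set of (codes of) pairs $t=(e,f)$, where $e\in\mathbb N$ and $f$ is a condition. Put $\mu(t)=f$, $\lambda(t)=\lim f$ and $A=\{t\mid\mu(t)=0\}$. The application $tu$ is the output of program $e$ with oracle $Z$ on input $u$, provided that this output is an element $v\in P$ with $\mu(v)\le\mu(t)\vee\mu(u)$. Otherwise it is undefined. Application is computable, and $A$ is closed under it.

By the s-m-n theorem, there are $\mathbf k,\mathbf s\in A$ with the following behaviour. The element $\mathbf kt$ has condition $\mu(t)$ and a program with constant output $t$. The element $\mathbf st$ has condition $\mu(t)$. The element $\mathbf stu$ has condition $\mu(t)\vee\mu(u)$ and a program for $v\mapsto tv(uv)$. So $P$ is a partial combinatory algebra. Since pairing and projections are actual, $\mu\pair{t,u}=\mu(t)\vee\mu(u)$.

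Write $\hat f=(0,f)$, and define
\[
s\,R_i\,t\ :\Leftrightarrow\ s=\hat g\text{ for some condition }g\text{ with }\mu(t)\le d_ig.
\]
Let $s_0=\hat 0$ and $s+s'=(0,\mu(s)\vee\mu(s'))$. As before, this operation is given by an element of $A$. Then (U1) is clear, and (U2) follows from the monotonicity of $d_i$. If $\hat g$ is self-referential in $G$, then $\hat g\,R_i\,s_0$ gives $g=\mu\pair{\hat g,s_0}\le d_jg$ for all $j\in G$, so $g$ is $G$-public. The converse is immediate. Therefore
\begin{equation}\label{common}
s\,R_G\,t\ \Leftrightarrow\ s=\hat g\text{ for some $G$-public }g\text{ with }\mu(t)\le g,
\end{equation}
and (U3) follows. We now claim, for every term $\alpha$:\\

\noindent (A1) If $s\,R_\alpha\,t$, then $\lambda(t)\le(\lambda(s)\vee\lambda(t))\,\alpha$.\\
(A2) From $w$ and $n$ one can compute $n'\ge n$ and $s$ with $\mu(s)\le[w]_n$ such that $s\,R_\alpha\,t$ whenever $\mu(t)\le[w\alpha]_{n'}$.\\

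Both are shown by induction on $\alpha$. (A1) is trivial for $\varepsilon$. For $i$ it follows from $\lim d_ig=(\lim g)\,i$, and for $c_G$ from \eqref{common} and (P1). For a compound term with access $\pair{s,s'}$, put $w=\lambda(s)\vee\lambda(s')\vee\lambda(t)$. In the case $\alpha\beta$ we get $\lambda\pair{s',t}\le w\alpha$ and $\lambda(t)\le(\lambda\pair{s',t})\beta\le w\alpha\beta$. In the case $\alpha\sqcap\beta$ we get $\lambda(t)\le w\alpha$ and $\lambda(t)\le w\beta$, and \eqref{inf} applies.

For (A2), take $s=s_0$ and $n'=n$ in the case $\varepsilon$. Take $s=(0,[w]_n)$ and $n'=n+1$ in the case $i$. In the case $c_G$, choose $n'\ge n$ with $G_{n'}=G$ and take $s=(0,[wc_G]_{n'})$, using (P2). In the case $\alpha\beta$, compute $n',s$ for $\alpha,w,n$, and then $n'',s'$ for $\beta,w\alpha,n'$. If $\mu(t)\le[w\alpha\beta]_{n''}$, then $s'R_\beta\,t$ and $\mu\pair{s',t}\le[w\alpha]_{n'}$. So $n''$ and $\pair{s,s'}$ are as required. In the case $\alpha\sqcap\beta$, pair the two accesses and take the later of the two times.

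\medskip\noindent\textit{Step 5: the interpretation.}
Put $\pf p=\{t\mid p\in\ell(\lambda(t))\}$ and $B=\{t\mid\bot\in\ell(\lambda(t))\}$. We show by simultaneous induction on $\varphi$:\\

\noindent (T1) If $t\in\pf\varphi$, then $\varphi\in\ell(\lambda(t))$.\\
(T2) There is a computable function $E_\varphi$ such that, whenever $\varphi\in\ell(\lim f)$, we have $E_\varphi(f)\in\pf\varphi$ and $\mu(E_\varphi(f))\le f$.\\

For variables and $\bot$, take $E_\varphi(f)=\hat f$. Conjunction and disjunction follow from (L1), with the oracle selecting a disjunct.

Let $t\in\pf{\varphi\rightarrow\psi}$, $v\ge\lambda(t)$ and $\varphi\in\ell(v)$. Put $u=E_\varphi([v]_0)$. Then $tu\in\pf\psi$ and $\lambda(tu)\le v$, so $\psi\in\ell(v)$. By (L2), this proves (T1). For (T2), let $E_{\varphi\rightarrow\psi}(f)$ have condition $f$ and a program for $u\mapsto E_\psi(f\vee\mu(u))$. If $\varphi\rightarrow\psi\in\ell(\lim f)$ and $u\in\pf\varphi$, then $\psi\in\ell(\lim f\vee\lambda(u))$ by (T1) for $\varphi$ and (L2). So the program returns a proof of $\psi$ whose condition is at most $f\vee\mu(u)$, as application requires.

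For $\square\varphi$, (T1) follows from (L3) and (T1) for $\varphi$. For (T2), return the actual proof $E_\varphi(0)$ if $\varphi\in\ell(0)$. Otherwise return $\hat f$, which is in $B$ by (L3).

For $K_\alpha\varphi$, (T1) follows from (A1) and (L4). For (T2), put $w=\lim f$ and find $n$ with $f(n)=w$, so that $[w]_n\le f$. Compute $n',s$ by (A2), and return $\pair{s,E_\varphi([w\alpha]_{n'})}$. This completes the induction.

All formulas $\bot\rightarrow\varphi$ lie in $\ell(0)$, so (I1) holds by (T2). Let $w^*$ be the principal filter of some $z$ with $h(z)=x^*$, and put $T=\{t\mid\lambda(t)\le w^*\}$. This set includes $A$ and is closed under application. By (T1) and (T2), the formulas with a proof in $T$ are exactly those forced at $x^*$. Hence $T\cap B=\varnothing$, and (I2) holds because $x^*$ is maximal. In the exceptional case of Step 2, no $\ell(w)$ contains $\bot$, so $B=\varnothing$.

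Finally, suppose that the model is finite. Then $L$ is a recursive structure with a least element. If $(\pi,\alpha)$ and $(\rho,\beta)$ have an upper bound, then one path extends the other, say $\rho$ extends $\pi$. Every upper bound $(\tau,\gamma)$ lies above the upper bound $(\rho,\delta_{\rho\tau}\gamma)$. By inspecting the finitely many elements with first component $\rho$, we can therefore decide whether an upper bound exists and compute the least one. Thus $W$ consists of $\varnothing$ and the principal filters, and all the data of Step 4 are recursive. We may take $Z=\varnothing$, and the interpretation is recursive.
\end{proof}

\begin{theorem}[Completeness]\label{completeness}
Let $\mathcal L$ be $L5^{AS}_N$, $L5^{AC}_1$ or $L5$, and let $\Phi\cup\{\varphi\}$ be a set of formulas of its language. Then $\Phi\vdash_{\mathcal L}\varphi$ iff $\varphi$ is true in every BHK interpretation in which $\Phi$ is true. In particular, $\vdash_{\mathcal L}\square\varphi$ iff $\varphi$ has an actual proof in every interpretation.
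\end{theorem}

\begin{proof}
One direction follows from Theorem \ref{soundness} and Lemma \ref{derivations}. The Deduction Theorem holds because (AN) applies only to axioms. So if $\Phi\nvdash_{\mathcal L}\varphi$, then $\Phi\cup\{\neg\varphi\}$ has a maximal consistent extension. Apply Lemma \ref{canonical} and Theorem \ref{realization}.
\end{proof}

\section{Incompleteness in the original language}\label{original}

Throughout this section, $N\ge2$. A \textit{basic frame} is a poset with a least element, a designated maximal element and, for each letter $a$, a monotonic map $x\mapsto x\cdot a\le x$, such that (M3) holds pointwise. Formulas of $Fm$ are evaluated as in Definition \ref{model}. One checks directly that the axioms of $L5^{AC}_N$ other than (TND) are forced everywhere. So all its theorems are true under every valuation.

If a basic frame is a meet-semilattice, then its maps extend to a monotonic action of $F$. Indeed, the monotonic maps below the identity form an access monoid under composition from left to right and pointwise meet.

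\begin{example}\label{six}
Take six points with $o<\pt a,\pt b<\pt c,\pt d<\pt e$, where $\pt a,\pt b$ are incomparable and so are $\pt c,\pt d$. Put
\[
\pt e\cdot1=\pt c,\qquad\pt d\cdot1=\pt b,\qquad\pt e\cdot2=\pt d,\qquad\pt c\cdot2=\pt a,
\]
and let all other values of all letters be $o$. This is a basic frame with $x^*=\pt e$. Let $p$, $r_1$ and $r_2$ hold from $\pt b$, $\pt d$ and $\pt c$ upwards, respectively. Then $\pt a\Vdash p\rightarrow r_1\vee r_2$ and $\pt b\Vdash p$, while $\pt c\nVdash r_1$ and $\pt d\nVdash r_2$. So $\theta$ fails at $\pt e$. Hence neither $\theta$ nor $\square\theta$ is a theorem of $L5^{AC}_N$, although both are valid.
\end{example}

Adding $\theta$ as an axiom is not enough. The next proof uses a pigeonhole argument of the kind known from Medvedev's logic \cite{mss}.

\begin{theorem}\label{nonfinite}
Let $\Delta\subseteq Fm$ be a set of formulas, each of which has at most $k$ variables and is true in all strict recursive interpretations. Let $n>2^k$. Then $\square\theta_n$ is valid, but it is not derivable in $L5^{AC}_N$ from the substitution instances of $\Delta$.
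\end{theorem}

\begin{proof}
Validity follows from Lemma \ref{derivations} and Theorem \ref{soundness}. Let $X_n$ have the points $o,\pt a,\pt b,\pt c,\pt d,\pt e,\pt t$ and $\pt a_j,\pt m_j,\pt c_j,\pt e_j$ for $1\le j\le n$. Its ordering is generated by
\begin{gather*}
o<\pt a,\pt b;\qquad\pt a<\pt a_j;\qquad\pt b<\pt m_j;\qquad\pt a_l<\pt m_j\ \text{ for }l\neq j;\\
\pt m_j<\pt c,\pt d<\pt e;\qquad\pt c<\pt c_j;\qquad\pt c_j,\pt e<\pt e_j<\pt t.
\end{gather*}
The greatest point $\pt t$ is designated and is fixed by all letters. We keep the four equations of Example \ref{six} and add
\[
\pt e_j\cdot1=\pt c_j,\qquad\pt e_j\cdot2=\pt d,\qquad\pt c_j\cdot2=\pt a_j.
\]
All remaining values are $o$. The letter 1 has values other than $o$ exactly from $\pt d$ upwards, and the letter 2 exactly from $\pt c$ upwards. Their monotonicity follows from $\pt b<\pt c<\pt c_j$ and $\pt a<\pt a_j<\pt d$. So $X_n$ is a basic frame.

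Let $p,q_j,r_1,r_2$ hold from $\pt b,\pt m_j,\pt d,\pt c$ upwards, respectively. Every common upper bound of $\pt a$ and $\pt b$ lies at or above some $\pt m_j$. So $\pt e$ forces the premise of $\theta_n$. Every common upper bound of $\pt a_j$ and $\pt m_j$ lies at or above $\pt c$ or $\pt d$. So $\pt e_j\Vdash K_1K_2(q_j\rightarrow r_1\vee r_2)$. But $\pt c_j\nVdash r_1$ and $\pt d\nVdash r_2$. Hence each disjunct of the conclusion fails at $\pt e$, and $\square\theta_n$ is false.

It remains to show that each $\delta\in\Delta$ is true in $X_n$ under every valuation, for then so are its substitution instances. Fix a valuation. We may assume that the variables not occurring in $\delta$ hold nowhere. Since $n>2^k$, two distinct points $\pt m_j,\pt m_l$ force the same variables. They have the same strict upper bounds and the same images, so they force the same formulas.

Let $X'$ result from $X_n$ by adding the single pair $\pt a_j<\pt m_j$. As $\pt a_j<\pt m_l$, this is again a basic frame with a persistent valuation. Only $\pt a_j$ acquires a new upper bound, and that bound forces the same formulas as the old bound $\pt m_l$. By induction on formulas, forcing in $X'$ is the same as in $X_n$.

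Remove from $X'$ all points $\pt m_{j'}$ with $j'\neq j$. The remainder $Y$ is closed under the letters, and it is a meet-semilattice. Indeed, $\pt m_j$ is comparable with all points of $Y$, the points strictly below it form a tree, and the meets of incomparable points above it are, for $u\neq v$,
\[
\pt c\wedge\pt d=\pt c_u\wedge\pt d=\pt m_j,\qquad
\pt c_u\wedge\pt c_v=\pt c_u\wedge\pt e=\pt c_u\wedge\pt e_v=\pt c,\qquad
\pt e_u\wedge\pt e_v=\pt e.
\]
So $F$ acts on $Y$. It also acts on each chain $\{o,\pt m_{j'}\}$, and hence on all of $X'$, monotonically in $F$. A term without letters acts as the identity. Any other term sends the points $\pt m_1,\dots,\pt m_n$ and everything below them to $o$. The action therefore also preserves the inequalities that involve a removed point. It factors through the finite access monoid of maps induced on $Y$ and on these chains.

Thus $X'$ is a finite model whose greatest point is fixed. By Theorem \ref{realization}, a strict recursive interpretation has the same true formulas. So $\delta$ is true in $X'$, and hence in $X_n$.
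\end{proof}

Extending (AN) to a new axiom $\delta$, where this is sound, amounts to putting $\square\delta$ into $\Delta$. We obtain Theorem \ref{main}(b) in the following stronger form.

\begin{corollary}
Let $N\ge2$, and consider any class of BHK interpretations that contains the strict recursive ones. The formulas of $Fm$ true throughout this class cannot be axiomatized over $L5^{AC}_N$ by schemes in a bounded number of variables. In particular, finitely many schemes do not suffice.
\end{corollary}

\section{Finite models and decidability}\label{finite}

A quasi-ordering $\preccurlyeq$ is a \textit{well-quasi-ordering} (wqo) if every infinite sequence has members $a_k\preccurlyeq a_l$ with $k<l$. Every infinite sequence then has an infinite ascending subsequence. We use three classical facts.
\begin{itemize}
\item Finite words over a wqo form a wqo under embedding \cite{hig}. So do finite subsets, where $S\preccurlyeq S'$ means that each element of $S$ is below an element of $S'$.
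\item The closed terms of a finite signature form a wqo under homeomorphic embedding \cite{hig, kru}.
\item A downward closed subset of a wqo is a finite union of directed, downward closed sets \cite{fra}.
\end{itemize}
Both operations of $F$ are monotonic and take values below their arguments. So if the term $\alpha$ embeds into $\beta$, then $\beta\sqsubseteq\alpha$. Hence $(F,\ge)$ is a wqo. The next lemma adapts the method of Blok and van Alten \cite{blok}.

\begin{lemma}\label{congruence}
For any finitely many upward closed subsets of $F$, there is a congruence of finite index on $F$ such that each of them is a union of classes.
\end{lemma}

\begin{proof}
A \textit{context} is a finite, possibly empty, composition of maps of the three kinds $\xi\mapsto\gamma\xi$, $\xi\mapsto\xi\gamma$ and $\xi\mapsto\xi\sqcap\gamma$, with $\gamma\in F$. These maps are monotonic in $\xi$ and $\gamma$, and they lie below the identity. View contexts as words over three disjoint copies of $(F,\ge)$. If the word $g$ embeds into $g'$, then $g'(\xi)\le g(\xi)$ for all $\xi$.

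Let $U$ be upward closed. Then so is each preimage $g^{-1}(U)$. Suppose that there are infinitely many such preimages. An ascending subsequence of the corresponding words gives upward closed sets $U_0\supsetneq U_1\supsetneq\dots$. Choose $\xi_k\in U_k\smallsetminus U_{k+1}$. There are $k<l$ with $\xi_k\ge\xi_l\in U_{k+1}$, a contradiction.

So the given sets have finitely many preimages under contexts. Identify two elements if they lie in the same preimages. This relation has finite index and is preserved by the three kinds of maps, so it is a congruence. The empty context shows that each given set is a union of classes.
\end{proof}

\begin{theorem}\label{fmp}
Every non-theorem of $L5^{AS}_N$ is false in a finite model.
\end{theorem}

\begin{proof}
Let $\varphi_0$ be a non-theorem, and let $X$ be the canonical model of a maximal consistent set $x^*$ containing $\neg\varphi_0$. Let $\Sigma$ be the set of subformulas of $\neg\varphi_0$. Order $F\times\Sigma$ by $(\alpha,\varphi)\preccurlyeq(\beta,\psi)$ iff $\varphi=\psi$ and $\alpha\ge\beta$. This is a wqo. The \textit{profile} of $x\in X$ is the downward closed set
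\[
\pr(x)=\{(\alpha,\varphi)\in F\times\Sigma\mid\varphi\in x\alpha\}.
\]

For an implication $\psi\rightarrow\chi$ in $\Sigma$, let $H=\{x\in X\mid\psi\in x,\ \chi\notin x\}$. We claim that there are finitely many $y_1,\dots,y_m\in H$ such that the profile of each $x\in H$ is included in some $\pr(y_k)$. The finite sets that are included in the profile of some member of $H$ form a downward closed family. Write it as $D_1\cup\dots\cup D_m$, with each $D_k$ directed and downward closed. For $S\in D_k$, the sets $\{x\in H\mid S\subseteq\pr(x)\}$ are closed in the compact space $2^{Fm^+}$. They have the finite intersection property because $D_k$ is directed. Let $y_k$ lie in all of them. Given $x\in H$, all finite subsets of $\pr(x)$ belong to a single $D_k$. Otherwise, choose such a subset $S_k\notin D_k$ for each $k$; their union would belong to no $D_k$. Hence $\pr(x)\subseteq\pr(y_k)$, as claimed.

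Let the finite set $Y$ consist of $o$, $x^*$ and the points $y_k$ for all implications in $\Sigma$. Apply Lemma \ref{congruence} to the sets $\{\alpha\mid\varphi\in y\alpha\}$ with $y\in Y$ and $\varphi\in\Sigma$. We obtain a congruence $\approx$ and a finite access monoid $M=F/{\approx}$. If $\alpha\approx\beta$, then $\pr(y\gamma\alpha)=\pr(y\gamma\beta)$ for all $y\in Y$ and $\gamma\in F$. So the set $X'=\{\pr(y\gamma)\mid y\in Y,\ \gamma\in F\}$ is finite, and $M$ acts on it by
\[
\pr(x)\,\alpha:=\pr(x\alpha)=\{(\beta,\varphi)\mid(\alpha\beta,\varphi)\in\pr(x)\}.
\]
Order $X'$ by inclusion. Its least element is $\pr(o)$. The action is monotonic in $X'$ by the displayed formula. It is monotonic in $M$ because an inequality between the classes of $\alpha$ and $\beta$ means $\alpha\approx\alpha\sqcap\beta$, and $\alpha\sqcap\beta\le\beta$ in $F$. Let a profile force $p$ if it contains $(\varepsilon,p)$.

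For $\varphi\in\Sigma$ and $x$ of the form $y\gamma$, we have $\pr(x)\Vdash\varphi$ iff $\varphi\in x$, by induction on $\varphi$. Only implication needs an argument. If $\psi\rightarrow\chi\in x$ and $\pr(x)\subseteq\pr(x')$, then $\psi\rightarrow\chi\in x'$, so $\psi\in x'$ implies $\chi\in x'$. If $\psi\rightarrow\chi\notin x$, then $x$ extends to a member of $H$. So $\pr(x)\subseteq\pr(y_k)$ for some $y_k\in Y\cap H$, and this profile forces $\psi$ but not $\chi$.

Thus $\pr(x^*)\Vdash\neg\varphi_0$. Designate any maximal element of $X'$ above $\pr(x^*)$.
\end{proof}

\begin{corollary}\label{decidable}
The relation $\sqsubseteq$ is decidable. BHK validity is decidable, for $Fm^+$ and for $Fm$. Every invalid formula is false in a recursive interpretation.
\end{corollary}

\begin{proof}
The relation $\sqsubseteq$ is recursively enumerable. If $\alpha\not\sqsubseteq\beta$, apply Lemma \ref{congruence} to $\{\gamma\mid\gamma\ge\alpha\}$. This gives a finite access monoid in which $\alpha\sqcap\beta\neq\alpha$. So the complement of $\sqsubseteq$ is recursively enumerable too.

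By Theorems \ref{soundness} and \ref{completeness}, the valid formulas of either language are the theorems of $L5^{AS}_N$ in that language. These can be enumerated. By Theorems \ref{fmp} and \ref{realization}, the invalid formulas are exactly those false in some finite model, so they can be enumerated as well. Theorem \ref{realization} turns each finite countermodel into a recursive interpretation.
\end{proof}

This completes the proof of Theorem \ref{main}. Our completeness and decidability results allow the universe of proofs to vary and $B$ to be non-empty. We leave open the exact logic of the strict interpretations, and that of a fixed universe such as Baire space with the computable functions as actual proofs.

\begin{thebibliography}{99}

\bibitem{art} S. Artemov, Explicit provability and constructive semantics, \textit{Bull. Symb. Log.} 7 (2001).

\bibitem{artpro} S. Artemov and T. Protopopescu, Intuitionistic epistemic logic, \textit{Rev. Symb. Log.} 9 (2016).

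\bibitem{abs} S. Awodey, L. Birkedal and D. Scott, Local realizability toposes and a modal logic for computability, \textit{Math. Structures Comput. Sci.} 12 (2002).

\bibitem{bar} J. Barwise, Three views of common knowledge, in: \textit{Proceedings of TARK 1988}.

\bibitem{blok} W. J. Blok and C. J. van Alten, The finite embeddability property for residuated lattices, pocrims and BCK-algebras, \textit{Algebra Universalis} 48 (2002).

\bibitem{fra} R. Fra\"iss\'e, \textit{Theory of Relations}, North-Holland, 1986.

\bibitem{goo} N. D. Goodman, Relativized realizability in intuitionistic arithmetic of all finite types, \textit{J. Symb. Log.} 43 (1978).

\bibitem{halmos} J. Y. Halpern and Y. Moses, Knowledge and common knowledge in a distributed environment, \textit{J. ACM} 37 (1990).

\bibitem{hig} G. Higman, Ordering by divisibility in abstract algebras, \textit{Proc. London Math. Soc.} (3) 2 (1952).

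\bibitem{hir} Y. Hirai, An intuitionistic epistemic logic for sequential consistency on shared memory, in: \textit{Proceedings of LPAR-16}, Springer, 2010.

\bibitem{jagmar} G. J\"ager and M. Marti, Intuitionistic common knowledge or belief, \textit{J. Appl. Log.} 18 (2016).

\bibitem{kru} J. B. Kruskal, Well-quasi-ordering, the Tree Theorem, and Vazsonyi's conjecture, \textit{Trans. Amer. Math. Soc.} 95 (1960).

\bibitem{lau} H. L\"auchli, An abstract notion of realizability for which intuitionistic predicate calculus is complete, in: \textit{Intuitionism and Proof Theory}, North-Holland, 1970.

\bibitem{lewapal} S. Lewitzka, Reasoning about proof and knowledge, \textit{Ann. Pure Appl. Logic} 170 (2019); arXiv:1709.06672.

\bibitem{lew} S. Lewitzka, Access-based intuitionistic knowledge, arXiv:2006.15750 (2020).

\bibitem{lon} J. Longley, \textit{Realizability Toposes and Language Semantics}, PhD thesis, University of Edinburgh, 1995.

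\bibitem{mss} L. Maksimova, D. Skvortsov and V. Shehtman, The impossibility of a finite axiomatization of Medvedev's logic of finitary problems, \textit{Soviet Math. Dokl.} 20 (1979).

\bibitem{oos2} J. van Oosten, A semantical proof of De Jongh's theorem, \textit{Arch. Math. Logic} 31 (1991).

\bibitem{oos} J. van Oosten, \textit{Realizability: An Introduction to its Categorical Side}, Elsevier, 2008.

\bibitem{pro} T. Protopopescu, An arithmetical interpretation of verification and intuitionistic knowledge, arXiv:1601.03059 (2016).

\bibitem{vel} W. Veldman, An intuitionistic completeness theorem for intuitionistic predicate logic, \textit{J. Symb. Log.} 41 (1976).

\bibitem{zen} L. Zenger, Intuitionistic common knowledge, arXiv:2605.00523 (2026).

\end{thebibliography}

\end{document}
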